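# Recovering Structural Equations With Infinitely Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized structural-equations model (GSEM) lists the outcomes of interventions without giving equations that produce them. Peters and Halpern showed that a finite GSEM in which all interventions are allowed is equivalent to a structural-equations model (SEM) exactly when it satisfies Halpern's axioms. We extend this to infinite models with restricted interventions. (1) We characterize the GSEMs that are equivalent to SEMs for countably many variables, arbitrary ranges, and any set of interventions closed under composition. The characterization also holds for any number of variables if the allowed interventions can be split into allowed single-variable ones. (2) We show that the acyclic version of their theorem holds for any number of variables under finite interventions, with equations that are uniquely solvable under every intervention. (3) We show that their model of a differential equation is equivalent to no SEM, although two natural restrictions of it are.

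## 1 Introduction

A causal model can be specified in two ways. We can give a mechanism for each variable, as a SEM does, and compute the effects of interventions from the mechanisms. Or we can record the effects directly, as the GSEMs of Peters and Halpern [2021] do. The second approach was designed for systems with infinitely many variables, such as those that evolve in continuous time. When can such a record be explained by mechanisms?

Peters and Halpern answer this question when there are finitely many variables, all ranges are finite, and every intervention is allowed. In that case the axioms $AX^+$ of Halpern [2000] single out the GSEMs that are equivalent to SEMs, and $AX^+_{rec}$ does the same for acyclic SEMs. The proof reads off the equation for $X$ from the interventions that set every variable except $X$. With infinitely many variables, those interventions are usually unavailable. The equations are then only partly determined, and we must fill in the rest without creating any unwanted solution.

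We show how to do this. Four simple rules derive, from a GSEM, facts about where each equation must hold and where it must fail. Our main result (Theorem 3.3) is that a GSEM is equivalent to a SEM if and only if these rules produce no conflict. It applies whenever the allowed interventions are closed under composition and there are countably many variables. It also applies to broad classes of signatures with uncountably many variables, including those that Peters and Halpern use for differential equations, hybrid automata, and rule-based models. Examples show that $AX^+$ is too weak for this purpose, and that closure under composition cannot be dropped.

For acyclic models, the obstacle is that the causal order need not be well founded. The equations $X_n=X_{n+1}$, for instance, have two binary solutions. We show that this can be overcome by a better choice of equations. Over any set of variables, a GSEM that allows the finite interventions satisfies $AX^+_{rec}$ if and only if it is equivalent to an acyclic SEM with exactly one outcome under every intervention, finite or not (Theorem 4.3). We also give a characterization relative to a given causal order that assumes nothing about the signature (Theorem 4.1).

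Section 2 reviews the definitions. Sections 3 and 4 treat general and acyclic SEMs. Section 5 applies the results to differential equations, and Section 6 discusses related work. The axioms are listed in Appendix A, and the proofs are in Appendix B.

## 2 SEMs and GSEMs: a review

A *signature* $\mathcal S=(\mathcal U,\mathcal V,\mathcal R,\mathcal I)$ consists of exogenous variables $\mathcal U$, endogenous variables $\mathcal V$, a nonempty range $\mathcal R(X)$ for each variable, and a set $\mathcal I$ of *allowed interventions*. None of these sets need be finite. A *context* gives a value to each exogenous variable, and an *assignment* $v$ gives a value $v[X]$ to each $X\in\mathcal V$.

An *intervention* $I$ is a set of pairs $(X,x)$ with $X\in\mathcal V$ and $x\in\mathcal R(X)$, at most one for each variable. We write $X\gets x$ for $\{(X,x)\}$. The variables that $I$ sets form $\mathrm{dom}(I)$, and the other endogenous variables form $\mathrm{free}(I)$. We say that $v$ and $I$ *agree* if $v[X]=x$ for all $(X,x)\in I$. The set of all interventions is $\mathcal I_{univ}$, and the set of finite ones is $\mathcal I_{fin}$.

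The *composition* $I;J$ performs both interventions, with $J$ taking precedence. If some assignment agrees with both, then $I;J=I\cup J$. The set $\mathcal I$ is *closed under composition* if $I;J\in\mathcal I$ for all $I,J\in\mathcal I$.

A *GSEM* $M$ gives, for each context and each $I\in\mathcal I$, a set of assignments that agree with $I$, called *outcomes*. A *SEM* gives, for each $X\in\mathcal V$, a function $F_X$ from the values of all the other variables to $\mathcal R(X)$. Its outcomes under $I$ are the assignments that agree with $I$ and satisfy $X=F_X$ for all $X\in\mathrm{free}(I)$. Two models over $\mathcal S$ are *equivalent* if they have the same outcomes in every context under every allowed intervention.

Everything below is done separately in each context, and causal orders may depend on the context. So we fix a context and write $M(I)$ and $F_X(v)$. We assume the axiom of choice.

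Given a strict partial order $\prec$ on $\mathcal V$, let $\mathcal V_{\prec X}=\{Y:Y\prec X\}$. A SEM is *$\prec$-acyclic* if each $F_X(v)$ depends only on the values of $v$ on $\mathcal V_{\prec X}$. It is *acyclic* if this holds for some total order. It is *uniquely solvable* if it has exactly one outcome under every intervention, allowed or not.

The result that we extend is the following.

**Theorem 2.1** (Peters and Halpern 2021, Theorems 3.4 and 3.5). *Suppose that $\mathcal S$ has finitely many variables, each with a finite range, and that $\mathcal I=\mathcal I_{univ}$. A GSEM over $\mathcal S$ is equivalent to a SEM if and only if it satisfies $AX^+$, and to an acyclic SEM if and only if it satisfies $AX^+_{rec}$.*

## 3 GSEMs that are equivalent to SEMs

### 3.1 Conflict-free GSEMs

With infinitely many variables, $AX^+$ does not suffice, even if outcomes are unique.

**Example 3.1.** Let $X$ range over $\mathbb N$, let $Y_0,Y_1,\dots$ be binary, and let $\mathcal I=\mathcal I_{fin}$. Attach to $Y_n$ the condition "$Y_n=1$ iff $X\ge n$", and to $X$ the condition "$X$ is the least $n$ with $Y_n=1$". Let $M(I)$ consist of the assignments that agree with $I$ and meet the conditions of its free variables.

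Each $I$ has exactly one outcome. This is clear if $I$ sets $X$. Otherwise, let $m$ be least such that $I$ does not set $Y_m$ to $0$. The conditions give $X\ge m$, hence $Y_m=1$, hence $X=m$, and this determines an outcome. The remaining axioms of $AX^+$ hold because outcomes are defined by one condition per variable.

Now let $I_x$ set $Y_0,\dots,Y_x$ to $0$. The assignment with $X=x$ and all $Y_n=0$ is an outcome of $I_x;X\gets x$, but not of $I_x$. An equivalent SEM would therefore have $F_X(0,0,\dots)\ne x$ for every $x$, which is impossible. ∎

We now make this kind of reasoning systematic. A *slot* is a pair $(v,X)$ consisting of an assignment and an endogenous variable. It stands for the claim that $v$ satisfies the equation for $X$. The *line* of $(v,X)$ is the set of slots $(w,X)$ such that $w$ and $v$ coincide outside $X$. The lines partition the slots, and a SEM amounts to a choice of one true slot in each line.

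**Definition 3.2.** Given a GSEM $M$, let $H$ and $K$ be the least sets of slots closed under the following rules, where $I$ ranges over $\mathcal I$.

- **R1.** If $v\in M(I)$ and $X\in\mathrm{free}(I)$, then $(v,X)\in H$.
- **R2.** If a slot is in $H$, then all other slots of its line are in $K$.
- **R3.** If all other slots of a slot's line are in $K$, then that slot is in $H$.
- **R4.** If $v$ agrees with $I$, $v\notin M(I)$, $X\in\mathrm{free}(I)$, and $(v,Y)\in H$ for all $Y\in\mathrm{free}(I)-\{X\}$, then $(v,X)\in K$.

$M$ is *conflict-free* if the following hold.

- **C1.** $H\cap K=\emptyset$.
- **C2.** If $v$ agrees with $I\in\mathcal I$ and $(v,X)\in H$ for all $X\in\mathrm{free}(I)$, then $v\in M(I)$.

Intuitively, the slots in $H$ must be true and those in $K$ must be false. Conditions C1 and C2 are preserved when $H$ and $K$ shrink. To show that $M$ is conflict-free, it is therefore enough to exhibit some pair of sets that is closed under R1–R4 and satisfies C1 and C2.

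**Theorem 3.3.** *Suppose that $\mathcal I$ is closed under composition and that at least one of the following holds:*

*(a) $\mathcal V$ is countable;*

*(b) whenever $(X,x)\in I\in\mathcal I$, the intervention $X\gets x$ is allowed;*

*(c) whether an intervention is allowed depends only on its domain.*

*Then a GSEM over $\mathcal S$ is equivalent to a SEM if and only if it is conflict-free.*

The ranges are arbitrary in all three cases, and so is the number of variables in (b) and (c).

The first half of Theorem 2.1 is a special case. Given $AX^+$, put $(v,X)$ in $H$ if $v$ is the outcome of setting all other variables as in $v$, and in $K$ otherwise. By D9, each line has exactly one slot in $H$. By D3, D5, D9, and induction on $|\mathrm{free}(I)|$, an assignment $v$ that agrees with $I$ is in $M(I)$ iff $(v,X)\in H$ for all $X\in\mathrm{free}(I)$. So $M$ is conflict-free.

If all single-variable interventions are allowed, the rules need not be iterated. Say that $(v,X)$ is *refuted* if there is an allowed $I$ with $X\in\mathrm{free}(I)$ such that either some member of $M(I)$ differs from $v$ exactly at $X$, or $v\in M(I;X\gets v[X])-M(I)$.

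**Corollary 3.4.** *Suppose that $\mathcal I$ is closed under composition and contains every intervention $X\gets x$. Then $M$ is equivalent to a SEM if and only if*

- **G1.** *every line has a slot that is not refuted; and*
- **G2.** *$v\in M(I)$ whenever $v$ agrees with $I\in\mathcal I$ and, for each $X\in\mathrm{free}(I)$, all other slots in the line of $(v,X)$ are refuted.*

### 3.2 The role of composition

Closure under composition cannot be dropped from Theorem 3.3, even for finite signatures. In case (a), it cannot even be weakened to closure under unions of interventions that agree with a common assignment. One construction shows both facts.

**Example 3.5.** Let $\mathcal W$ be a family of subsets of an index set $N$, each with at least two elements, such that for every $S\subseteq N$, either $S$ or $N-S$ includes a member of $\mathcal W$. Take binary variables $A$, $B$, and $P_n$ for $n\in N$.

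Assignments are vertices $(a,b,p)$ of a cube, interventions are faces, and lines are edges. A SEM directs each edge toward its true slot, and its outcomes under $I$ are the sinks of the face $I$. With $e_n$ the $n$th unit vector, consider the paths
$$\pi_n:\quad (0,0,0),\ (0,0,e_n),\ (1,0,e_n),\ (1,1,e_n),\ (1,1,0).$$
Call their vertices and edges *special*, and all others *ordinary*. No ordinary edge joins two special vertices, so we can direct the ordinary edges in such a way that none leaves a special vertex.

We allow three kinds of interventions:

- each vertex, with itself as outcome;
- each ordinary edge, with its head as outcome;
- for $C\in\mathcal W$, the intervention $I_C$ that sets $P_n$ to $0$ for all $n\notin C$, whose outcomes are the ordinary vertices that are sinks of this face.

This GSEM is conflict-free. Put the head slot of each ordinary edge in $H$ and its tail slot in $K$. Then R1–R3 and C1 are clear. If $v$ lies in an allowed face but is not an outcome, then within that face either an ordinary edge leaves $v$, or at least two special edges meet $v$. This gives R4 and C2.

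An equivalent SEM would have to direct the ordinary edges as we did. Let $S$ be the set of $n$ for which it directs the first edge of $\pi_n$ away from $(0,0,0)$, and take $C\in\mathcal W$ included in $S$ or in $N-S$. If $C\subseteq N-S$, then $(0,0,0)$ is a sink of $I_C$. If $C\subseteq S$, then each $\pi_n$ with $n\in C$ is directed toward $(1,1,0)$, since none of its inner vertices may be a sink of $I_C$. Then $(1,1,0)$ is a sink of $I_C$. Either way the SEM has an extra outcome.

Taking $\mathcal W$ to be the two-element subsets of $\{1,2,3\}$ gives a finite example. Taking $\mathcal W$ to be a nonprincipal ultrafilter on $\mathbb N$ gives a countable one in which every nonempty intersection of two allowed faces is allowed. ∎

## 4 Acyclic models

### 4.1 Arbitrary signatures

Fix a strict partial order $\prec$ on $\mathcal V$, such as the order of time. A set $T\subseteq\mathcal V$ is *initial* if $Y\prec X\in T$ implies $Y\in T$. In a $\prec$-acyclic SEM, $v$ *solves $I$ on $T$* if $v$ agrees with $I$ on $T\cap\mathrm{dom}(I)$ and satisfies the equations for $T\cap\mathrm{free}(I)$.

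The SEM is *nonblocking* if, whenever $v$ solves an allowed $I$ on an initial set $T$, some outcome of $I$ coincides with $v$ on $T$. In other words, a history is never ruled out merely because later equations would have no solution. This is automatic if $\prec$ is well founded, and in particular if $\mathcal V$ is finite.

Given a GSEM $M$, say that $x$ is *predicted* for $X$ at $v$ if either $\mathcal R(X)=\{x\}$, or there are $J\in\mathcal I$ and $w\in M(J)$ such that $X\in\mathrm{free}(J)$, $w$ coincides with $v$ on $\mathcal V_{\prec X}$, and $w[X]=x$.

**Theorem 4.1.** *Over any signature, $M$ is equivalent to a nonblocking $\prec$-acyclic SEM if and only if the following hold.*

- **P1.** *For all $X$ and $v$, at most one value is predicted for $X$ at $v$.*
- **P2.** *If $I\in\mathcal I$, $T$ is initial, $v$ agrees with $I$ on $T\cap\mathrm{dom}(I)$, and $v[X]$ is predicted for $X$ at $v$ for all $X\in T\cap\mathrm{free}(I)$, then some member of $M(I)$ coincides with $v$ on $T$.*

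### 4.2 Unique outcomes

Theorem 4.1 says nothing about interventions that are not allowed. A single condition lets us control those too.

- **FD** (first difference). Each $I\in\mathcal I$ has exactly one outcome $v_I$. If $v_I\ne v_J$, then there is a $\prec$-least variable at which they differ, and it belongs to $\mathrm{dom}(I)\cup\mathrm{dom}(J)$.

**Theorem 4.2.** *Let $\prec$ be a total order. Over any signature, a GSEM that satisfies FD is equivalent to a uniquely solvable $\prec$-acyclic SEM. The converse holds if $\prec$ well-orders the domain of every allowed intervention.*

This lets us remove the finiteness assumptions from the second half of Theorem 2.1 without adding any axiom.

**Theorem 4.3.** *Let the variables and ranges be arbitrary, and let $\mathcal I=\mathcal I_{fin}$. A GSEM satisfies $AX^+_{rec}$ if and only if it is equivalent to a uniquely solvable acyclic SEM.*

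When $\mathcal V$ is finite, $\mathcal I_{fin}=\mathcal I_{univ}$ and all acyclic SEMs are uniquely solvable, so we recover the original statement.

For an infinite example, take the binary equations $X_n=X_{n+1}$ and keep, for each finite intervention, only the solution that is eventually $0$. The resulting GSEM satisfies $AX^+_{rec}$. Each $X_{n+1}$ affects $X_n$, so it has no well-founded causal order. Nevertheless, it is equivalent to a uniquely solvable acyclic SEM.

## 5 Ordinary differential equations

Consider a system $\dot x=f(x)$, where $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz and $n\ge1$. The GSEM $M_{ODE}$ of Peters and Halpern [2021, Section 4] has a real variable $X_i^t$ for each coordinate $i$ and time $t>0$. The context is $x(0)$, and assignments are trajectories.

Their set $\mathcal I_{intervals}$ consists of the finite compositions, including the empty one, of point interventions $X_i^t\gets k$ and interventions $X_i(a,b)\gets k$ that hold a coordinate constant on an open interval. Each such intervention has a unique outcome. Between consecutive endpoints, the coordinates that are not held solve their differential equations, starting from their values at the left endpoint. At an endpoint, a variable that is not set equals its left limit.

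Peters and Halpern motivate GSEMs by the difficulty of describing such systems with SEMs. Whether this can be done turns out to depend on the allowed interventions.

**Theorem 5.1.**

*(a) If only finite compositions of point interventions are allowed, then $M_{ODE}$ is equivalent to a uniquely solvable acyclic SEM.*

*(b) If the allowed interventions are those that hold each coordinate at constant values on finitely many pairwise disjoint compact intervals (possibly points), then $M_{ODE}$ is equivalent to a nonblocking SEM in which each variable depends only on strictly earlier times.*

*(c) If $\mathcal I=\mathcal I_{intervals}$, then $M_{ODE}$ is not equivalent to any SEM, acyclic or not.*

## 6 Related representation results

Apart from Theorem 2.1, the closest results are due to Ibeling and Icard. They show that computable SEMs with countably many variables are equivalent to a class of simulation programs [Ibeling and Icard 2019]. Their variables are ordered by a time map into $\mathbb N$, which excludes both cycles and ill-founded dependence. They also show that a potential-outcomes model with finitely many variables is represented by a uniquely solvable SEM iff it has an extension to all interventions that satisfies composition and reversibility [Ibeling and Icard 2023]. Our conditions refer only to the given outcomes.

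Halpern and Peters [2022] axiomatize the formulas that are valid in infinite GSEMs. As they observe, formulas do not in general determine the outcomes of an infinite model, so exact equivalence is a separate question. Ramos, Hulak, and de Queiroz [2026] characterize the least and greatest solutions that monotone Boolean equations can have on a given infinite graph. Boeken and Mooij [2024] model continuous time by treating whole trajectories as variables, whereas Theorem 5.1 keeps one variable for each coordinate and instant.

Our proofs borrow several ideas. R1–R4 are a form of unit propagation, and the alternating paths in Appendix B are familiar from satisfiability with two occurrences per variable [Tovey 1984]. Choosing representatives modulo finite differences comes from the Gabay–O'Connor hat puzzle [Hardin and Taylor 2008a]. Theorem 4.1 uses the $\mu$-strategy of Hardin and Taylor [2008b], turned around so as to guess wrongly.

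Theorem 4.2 rests on the ultrametric fixed-point theorem of Priess-Crampe [1990], whose role in timed systems is studied by Matsikoudis and Lee [2015], and on an extension argument in the style of Ingleton [1952]. The step from the axioms to FD adapts the completeness argument of Halpern [2000].

## 7 Conclusion

Structural equations can be recovered from outcomes well beyond the finite case. For the signatures of Theorem 3.3, the only obstruction is a conflict found by four propagation rules. For acyclic models with finite interventions, Halpern's axioms already suffice.

Two questions remain open. We do not know whether closure under composition alone is enough in Theorem 3.3 when there are uncountably many variables. Also, our constructions use the axiom of choice, and they do not tell us when the equations can be taken to be measurable.

## Appendix A: The axioms

We state the axioms of Halpern [2000], which build on those of Galles and Pearl [1998], as conditions on outcomes. In this form they make sense for every signature. Each is required whenever the interventions that it mentions are allowed. We omit the axioms that hold in all GSEMs.

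- **D3** (composition). If $v\in M(I)$, then $v\in M(I;X\gets v[X])$.
- **D5** (reversibility). If $X,Y\in\mathrm{free}(I)$ are distinct and $v\in M(I;X\gets x)\cap M(I;Y\gets y)$, then $v\in M(I)$.
- **D9.** If $|\mathrm{free}(I)|\le1$, then $|M(I)|=1$.
- **D10.** $|M(I)|=1$.
- **D6** (recursiveness). The relation "affects" has no cycles.

Here, given D10, $Y$ *affects* $Z\neq Y$ if the outcomes of $I$ and $I;Y\gets y$ differ at $Z$ for some $I$ and $y$. We read D9 as covering interventions that set every variable. $AX^+$ consists of D3, D5, and D9, and $AX^+_{rec}$ adds D6 and D10.

## Appendix B: Proofs

### B.1 Proof of Theorem 3.3

If $M$ is equivalent to a SEM, then the true and false slots of that SEM are closed under R1–R4 and satisfy C1 and C2. So $M$ is conflict-free.

For the converse, suppose that $M$ is conflict-free and $\mathcal I$ is closed under composition. Let $H$ and $K$ be the least sets of Definition 3.2. Hypotheses (a)–(c) are used only in the last step.

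**Lemma B.1.** *Suppose that $(v,X)\in H$ is not the conclusion of an instance of R1, and let $(w,X)$ be another slot of its line. Then there is an $I\in\mathcal I$ that agrees with $w$, leaves $X$ free, and has $(w,Y)\in H$ for all $Y\in\mathrm{free}(I)-\{X\}$.*

*Proof.* Generate $H$ and $K$ by a transfinite sequence of rule applications. The slot $(v,X)$ entered $H$ by R3, after $(w,X)$ entered $K$. By R2 and C1, no other slot of this line is in $H$. So $(w,X)$ did not enter $K$ by R2, and must have entered by R4. ∎

**Step 1: clauses.** Call a slot *open* if it is in neither $H$ nor $K$. A line that meets $H$ has one slot in $H$ and the rest in $K$. By R3, every other line has at least two open slots. In each such line, fix two open slots and call them *twins*.

We will *pick* one slot from each pair of twins. The picked slots and the slots in $H$ together contain exactly one slot from each line, so they define a SEM.

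A nonempty set $U\subseteq\mathcal V$ is a *clause at $v$*, with *witness* $I\in\mathcal I$, if

- $v$ agrees with $I$ and $U\subseteq\mathrm{free}(I)$;
- $(v,X)$ is open for all $X\in U$; and
- $(v,X)\in H$ for all $X\in\mathrm{free}(I)-U$.

It suffices to pick so that
$$\text{every clause at every } v \text{ contains some } X \text{ such that } (v,X) \text{ is not picked.}\tag{1}$$
Indeed, by R1, every member of $M(I)$ is an outcome of the SEM. Suppose that $v$ agrees with $I$ and $v\notin M(I)$. Either $(v,X)\in K$ for some free $X$ or, by C2, $I$ witnesses a clause at $v$. In both cases, given (1), $v$ violates the equation of a free variable.

**Lemma B.2.** *Let $U$ be a clause at $v$. Then $|U|\ge2$. If $J\in\mathcal I$ agrees with $v$, then $U\cap\mathrm{free}(J)$ is either empty or a clause at $v$.*

*Proof.* Let $I$ witness $U$. Since $U\ne\emptyset$, R1 shows that $v\notin M(I)$. If $U=\{X\}$, then R4 would put $(v,X)$ in $K$. For the second claim, use the witness $I\cup J$. ∎

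In particular, the intersection of two clauses at $v$ is empty or a clause. Call a clause an *atom* if it is minimal under inclusion among the clauses at $v$, and *thin* if it includes no atom. By Lemma B.2,
$$\text{if } J\in\mathcal I \text{ agrees with } v, \text{ then each atom at } v \text{ is included in } \mathrm{free}(J) \text{ or disjoint from it.}\tag{2}$$
Distinct atoms at $v$ are disjoint. A thin clause is infinite and is disjoint from every atom at $v$.

**Step 2: routes.** In each atom at each $v$, fix two variables $X\ne Y$, and call $(v,X)$ and $(v,Y)$ *partners*. Form a graph on the open slots by joining twins and joining partners. Every slot has at most one twin and at most one partner. So each component is a finite or infinite path, or a cycle, along which the two kinds of edges alternate. In particular, each component is bipartite.

In each component we select one side of the bipartition, and pick the slots on that side that have twins. This picks exactly one of any two twins and at most one of any two partners. So (1) holds for every clause that is not thin.

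Call $(v,X)$ *exposed* if $X$ belongs to a thin clause at $v$. An exposed slot has no partner. If a component has at most one exposed slot, select a side with no exposed slot.

Any other component is a finite path with two exposed ends, which we call a *route*. It has the form
$$(v_0,X_1),\ (v_1,X_1),\ (v_1,X_2),\ (v_2,X_2),\ \dots,\ (v_k,X_k),$$
where $v_{i-1}$ and $v_i$ differ exactly at $X_i$ and, for $0<i<k$, the variables $X_i\neq X_{i+1}$ belong to an atom $A_i$ at $v_i$. We say that the route *moves* $X_1,\dots,X_k$. Its ends are on opposite sides, so exactly one of them is picked, and we may decide which. Call that end its *head*. It remains to choose the heads.

Say that $I$ *contains* the slot $(v,X)$ if $I$ agrees with $v$ and leaves $X$ free. An intervention that contains one slot of a line contains them all. Hence, by (2), an allowed intervention that contains one slot of a route contains the whole route.

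For routes $\alpha$ and $\beta$, write $\alpha\le\beta$ if every allowed intervention that contains $\alpha$ contains $\beta$. This is a preorder. Let $C_\alpha$ be the set of variables that are free in every allowed intervention containing $\alpha$. It includes the variables that $\alpha$ moves and, by (2), the atoms $A_i$.

Let $I_\alpha$ be the union of a witness for each $A_i$ and a witness for a thin clause at $v_0$ that has $X_1$ as a member. These witnesses all contain $\alpha$, so they all agree with $v_0$. Thus $I_\alpha$ is allowed and contains $\alpha$, and
$$(v_i,Y)\in H\quad\text{whenever } 0<i<k \text{ and } Y\in\mathrm{free}(I_\alpha)-A_i.\tag{3}$$

**Step 3: comparing routes.** The next lemma is the heart of the proof. It is the only place where we compose interventions that may disagree.

**Lemma B.3.** *Suppose that the routes $\alpha$ and $\beta$ each have an end at the assignment $v$, and that they move a common variable. If $I_\alpha$ contains $\beta$, then $\alpha\le\beta$ or $\beta\le\alpha$.*

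*Proof.* Suppose not. Starting from $v$, write the assignments and variables of $\alpha$ as $v_a$ and $X_a$, and those of $\beta$ as $w_b$ and $Y_b$.

If $X_1\in C_\beta$, then every allowed intervention containing $\beta$ contains $(v,X_1)$, so $\beta\le\alpha$. Hence $X_1\notin C_\beta$, and likewise $Y_1\notin C_\alpha$. A variable moved by both routes is in $C_\alpha\cap C_\beta$. So there is a least $i$ with $X_{i+1}\in C_\beta$ and a least $j$ with $Y_{j+1}\in C_\alpha$, and $i,j\ge1$. Put
$$P=\{X_1,\dots,X_i\}\subseteq C_\alpha-C_\beta,\qquad Q=\{Y_1,\dots,Y_j\}\subseteq C_\beta-C_\alpha .$$

For $a\le i$ and $b\le j$, let $z_{a,b}$ coincide with $v_a$ on $P$, with $w_b$ on $Q$, and with $v$ elsewhere. Let $m=i+j$, and let $g_0,\dots,g_m$ be the sequence
$$v_i=z_{i,0},\ z_{i,1},\ \dots,\ z_{i,j},\ z_{i-1,j},\ \dots,\ z_{0,j}=w_j .$$
Let $D_s$ be the variable at which $g_{s-1}$ and $g_s$ differ. Thus $D_1,\dots,D_m$ are $Y_1,\dots,Y_j,X_i,\dots,X_1$. Also put $D_0=X_{i+1}$ and $D_{m+1}=Y_{j+1}$. All the $D_s$ lie in $C_\alpha\cup C_\beta$, and consecutive ones are distinct. The slots $(g_0,D_0)$ and $(g_m,D_{m+1})$ lie on $\alpha$ and $\beta$ respectively, so they are open.

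*Claim. If $I\in\mathcal I$ contains $(g_s,D_s)$ for some $1\le s\le m$, then $C_\alpha\cup C_\beta\subseteq\mathrm{free}(I)$.*

Suppose that $s\le j$. The other case is symmetric, with $\alpha$ and $\beta$ exchanged. Each variable of $P$ is set by some allowed intervention containing $\beta$. The union $J$ of these finitely many interventions is allowed, contains $\beta$, and sets all of $P$.

Since $g_s$ and $w_s$ coincide outside $P$, the allowed intervention $I;J$ contains $(w_s,Y_s)$, and hence $\beta$. Therefore $C_\beta\subseteq\mathrm{free}(I;J)\subseteq\mathrm{free}(I)$.

Now $g_s$ and $v_i$ coincide outside $Q\subseteq C_\beta$, and $X_{i+1}\in C_\beta$. So $I$ contains $(v_i,X_{i+1})$, and hence $\alpha$. This gives $C_\alpha\subseteq\mathrm{free}(I)$ and proves the claim.

We now show by induction that $(g_{s-1},D_s)\in H$ for $s=1,\dots,m+1$. For $s=1$ this follows from (3), since $Y_1\in\mathrm{free}(I_\alpha)$ and $Y_1\notin C_\alpha\supseteq A_i$.

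Suppose that it holds up to $s\le m$. Then $(g_{s-1},D_{s-1})\notin H$. For $s=1$ this slot is open, and for $s>1$ its line contains the different slot $(g_{s-2},D_{s-1})\in H$.

If $(g_{s-1},D_s)$ were the conclusion of R1 for some $I$, then $D_{s-1}$ would be free in $I$ by the claim, and R1 would put $(g_{s-1},D_{s-1})$ in $H$. So Lemma B.1 applies. It gives an allowed $I$ containing $(g_s,D_s)$ such that $(g_s,Y)\in H$ for all other $Y\in\mathrm{free}(I)$. By the claim, $D_{s+1}$ is such a variable. This completes the induction.

For $s=m+1$, we conclude that an open slot is in $H$, a contradiction. ∎

**Step 4: choosing the heads.** Given a choice of heads, call a thin clause $U$ at $v$ *bad* if $(v,X)$ is a head for every $X\in U$. To obtain (1), we must avoid bad clauses.

Let $U$ be bad, with witness $I$. If $I$ contains a route with an end $(v,X)$, then $X\in U$. No such route has both ends at $v$, since both would then be heads. So we may identify $U$ with the set of all routes that have an end at $v$ and are contained in $I$. All of them have their heads at $v$.

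If $\alpha\in U$, then $U\cap\mathrm{free}(I_\alpha)$ is again bad, by Lemma B.2. It consists of the members of $U$ that $I_\alpha$ contains. Lemma B.3 therefore gives the following.

> **(4)** If $U$ is bad and $E\subseteq U$ consists of pairwise incomparable routes that all move one variable, then $U$ includes a bad clause with at most one member of $E$.

*Case (a).* Each assignment carries only countably many slots, and so only countably many ends of routes. The graph that joins two assignments when a route has its ends at them thus has countable components. Enumerate each component.

For $w$ earlier than $v$, let $B=B(w,v)$ be the set of routes with ends at $w$ and $v$. They all move any variable at which $w$ and $v$ differ. Call $\alpha\in B$ *top* if there is no $\beta\in B-\{\alpha\}$ with $\alpha\le\beta$. Let $B'$ be the set of $\alpha\in B$ for which there is no top $\beta\in B$ with $\alpha\le\beta$.

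For $\alpha\in B'$, choose $h(\alpha)\in B-\{\alpha\}$ with $\alpha\le h(\alpha)$. By transitivity, $h(\alpha)\in B'$. Each component of the graph with edges $\alpha\to h(\alpha)$ has at most one cycle. Delete one edge from each cycle, and properly color the resulting forest red and blue. Then both colors occur among $\alpha$, $h(\alpha)$, and $h(h(\alpha))$, for every $\alpha\in B'$.

Put the heads of the top routes and the red routes at the later assignment $v$. Put the heads of all other routes of $B$ at $w$.

Suppose that $U$ is a bad clause at $z$. Let $\alpha\in U$ belong to $B$. Every $\beta\in B$ with $\alpha\le\beta$ is also in $U$, and so has its head at $z$. Red and blue routes have their heads at different assignments, so $\alpha\notin B'$. Hence $U$ has a top route of $B$, and $z$ is the later of the two assignments. Since $\alpha\notin B'$ has its head there, $\alpha$ is itself top.

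So $U$ consists of top routes from the finitely many sets $B(w,z)$ with $w$ earlier than $z$. Distinct top routes of one such set are incomparable. Applying (4) once for each set yields a finite bad clause. This is impossible, since thin clauses are infinite.

*Cases (b) and (c).* Group together assignments that differ at only finitely many variables, and choose a representative of each group. If a route has its ends at $v\ne w$, then $v$ and $w$ have the same representative $r$. Choose $Z$ with $v[Z]\ne w[Z]$, and put the head at an end where the value of $Z$ is not $r[Z]$. If both ends are at the same assignment, choose the head arbitrarily.

Suppose that $U$ is a bad clause at $v$. Let $Z_1,\dots,Z_p$ be the variables at which $v$ differs from its representative. Every route in $U$ moves one of them.

In case (b), call a variable $X$ *loose* if $X\gets v[X]$ is allowed. A member of $U$ that is not loose is free in every allowed intervention that agrees with $v$, so it belongs to every clause at $v$. Thus a subclause of $U$ with no loose variables would be an atom. By Lemma B.2, deleting a loose variable from a clause leaves a clause. It follows that every subclause of $U$ has infinitely many loose variables.

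The routes of two distinct loose variables $X,Y\in U$ are incomparable. Indeed, adding $X\gets v[X]$ to a witness of $U$ gives an allowed intervention that contains the route of $Y$ but not that of $X$, and symmetrically. Applying (4) once for each of $Z_1,\dots,Z_p$ therefore yields a subclause with at most $p$ loose variables, a contradiction.

In case (c), call two variables *linked* if no allowed intervention sets exactly one of them. This is an equivalence relation. By (c), every allowed domain is the domain of an allowed intervention that agrees with any given assignment. So, by (2), every atom lies within one class, and hence so do the variables moved by any route.

Thus $U$ meets only the classes of $Z_1,\dots,Z_p$. Each subclause of $U$ is the intersection of $U$ with a union of classes, so there are only finitely many. One of them is an atom, contradicting the thinness of $U$.

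In every case there is no bad clause. So (1) holds, and the theorem follows. ∎

### B.2 Proof of Corollary 3.4

A refuted slot is false in every SEM equivalent to $M$, so G1 and G2 are necessary.

Conversely, assume G1 and G2. Let $K$ be the set of refuted slots, and put a slot in $H$ if all other slots of its line are refuted. Rules R2 and R3 hold by construction, and R1 holds by the first way of being refuted. Under the premise of R4, G2 gives $v\in M(I;X\gets v[X])$, so $(v,X)$ is refuted in the second way. Finally, G1 gives C1 and G2 gives C2. Now apply Theorem 3.3(b). ∎

### B.3 Proof of Theorem 4.1

In a $\prec$-acyclic SEM equivalent to $M$, any value predicted for $X$ at $v$ equals $F_X(v)$. This gives P1 and, if the SEM is nonblocking, P2.

Conversely, assume P1 and P2. Well-order the assignments, and let $\mu_X(v)$ be the first one that coincides with $v$ on $\mathcal V_{\prec X}$. If a value is predicted for $X$ at $v$, let $F_X(v)$ be that value. Otherwise $|\mathcal R(X)|\ge2$, and we let $F_X(v)$ be a value other than $\mu_X(v)[X]$, chosen as a function of $X$ and $\mu_X(v)$. This SEM is $\prec$-acyclic, and every member of $M(I)$ is one of its outcomes under $I$.

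Suppose that $v$ solves $I\in\mathcal I$ on an initial set $T$. Let $E$ be the set of $X\in T\cap\mathrm{free}(I)$ for which no value is predicted at $v$. We show that $E$ is empty.

If $Y\prec X$ are both in $E$, then $\mu_X(v)$ coincides with $v$ on $\mathcal V_{\prec Y}\cup\{Y\}$, while $\mu_Y(v)[Y]\ne F_Y(v)=v[Y]$. So $\mu_Y(v)$ strictly precedes $\mu_X(v)$. Hence, if $E$ is nonempty, it has a $\prec$-minimal element $X$. Then P2 applies to $\mathcal V_{\prec X}$, and gives $w\in M(I)$ that coincides with $v$ there. But then $w[X]$ is predicted for $X$ at $v$, a contradiction.

So P2 applies to $T$, and some member of $M(I)$ coincides with $v$ on $T$. Taking $T=\mathcal V$ shows that the SEM is equivalent to $M$. Taking $T$ arbitrary shows that it is nonblocking. ∎

### B.4 Proof of Theorem 4.2

Let $a(v,w)$ be the largest initial set on which $v$ and $w$ coincide. Initial sets are totally ordered by inclusion, and $a(v,z)\supseteq a(v,w)\cap a(w,z)$. Call a partial map $\varphi$ from assignments to assignments *strict* if
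$$a(\varphi(v),\varphi(w))\supsetneq a(v,w)$$
for all distinct $v,w$ in its domain.

*A strict map on the outcomes.* Assume FD. It implies P1. Fix a default value for each variable. For each outcome $v$ of $M$, let $\varphi(v)[X]$ be the value predicted for $X$ at $v$ if there is one, and the default otherwise. If two outcomes first differ at $X$, then their images coincide up to and including $X$. So $\varphi$ is strict.

*Extension to all assignments.* By Zorn's lemma, extend $\varphi$ to a maximal strict map. Suppose that $z$ is outside its domain, and put $T_v=a(z,v)$ for $v$ in the domain. To contradict maximality, it suffices to find $y$ with $a(y,\varphi(v))\supsetneq T_v$ for all such $v$.

If some $T_w$ is largest, take $y=\varphi(w)$. This works for $v=w$ because $T_w\ne\mathcal V$, and for $v\ne w$ because $a(v,w)\supseteq T_v$.

Otherwise, note that $T_v\subseteq T_w$ implies that $\varphi(v)$ and $\varphi(w)$ coincide on $T_v$. So some $y$ coincides with each $\varphi(v)$ on $T_v$. Given $v$, choose $w$ with $T_w\supsetneq T_v$. Both $a(y,\varphi(w))$ and $a(\varphi(w),\varphi(v))$ strictly include $T_v$, and hence so does $a(y,\varphi(v))$.

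Thus $\varphi$ is total. Put $F_X(v)=\varphi(v)[X]$. By strictness, this depends only on the values of $v$ on $\mathcal V_{\prec X}$. So we have a $\prec$-acyclic SEM.

*Unique solvability.* Let $L$ be any intervention, and let $\psi(v)$ be $\varphi(v)$ overwritten by $L$. Then $\psi$ is strict, and its fixed points are the outcomes of $L$. Call $(v,T)$ *good* if $T$ is initial and $\psi(v)$ coincides with $v$ on $T$.

If $(v,T)$ and $(w,T')$ are good, then $a(v,w)\supseteq T\cap T'\cap a(\psi(v),\psi(w))$. By strictness, $a(v,w)\supseteq T\cap T'$. In particular, there is at most one fixed point.

It also follows that some $v$ coincides with $w$ on $T'$ for every good pair $(w,T')$. Let $T$ be the union of these sets $T'$. Since $\psi(v)[X]$ depends only on values before $X$, the pair $(v,T)$ is good. If $w=\psi(v)$ were different from $v$, then $(w,a(\psi(v),\psi(w)))$ would be good, with $a(\psi(v),\psi(w))\supsetneq a(v,w)\supseteq T$. This contradicts the definition of $T$. So $v$ is a fixed point.

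For $I\in\mathcal I$, the assignment $v_I$ is an outcome of the SEM by construction, and so is the only one. Hence the SEM is equivalent to $M$.

*The converse.* Suppose that $M$ is equivalent to a uniquely solvable $\prec$-acyclic SEM, and that allowed domains are well ordered. Let $v=v_I$ and $w=v_J$ be distinct. The set $\mathrm{dom}(I)\cup\mathrm{dom}(J)$ is well ordered. Let $X$ be its first element at which $v$ and $w$ differ, and put $T=\mathcal V_{\prec X}$. If there is no such element, put $T=\mathcal V$.

Let $\Delta$ be the set of variables in $T$ at which $v$ and $w$ differ. These are free in both $I$ and $J$. Consider the intervention that sets all variables outside $\Delta$ as in $v$. One of its outcomes is $v$. By acyclicity, so is the assignment that equals $w$ on $T$ and $v$ elsewhere. Hence $\Delta=\emptyset$. Since $v\ne w$, the variable $X$ exists and is their first difference. ∎

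### B.5 Proof of Theorem 4.3

Suppose that $M$ satisfies $AX^+_{rec}$. By D6, there is a total order $\prec$ such that $Y\prec Z$ whenever $Y$ affects $Z$. By Theorem 4.2, it suffices to verify FD. Outcomes are unique by D10.

Given distinct outcomes $v=v_I$ and $w=v_J$, define $X$ and $T$ as in the converse part of B.4. Let $L$ set the variables of $T\cap(\mathrm{dom}(I)\cup\mathrm{dom}(J))$ to their common values in $v$ and $w$.

By repeated use of D3, $v$ is the outcome of $I\cup L$. This intervention arises from $L$ by setting finitely many variables outside $T$, none of which affects a variable in $T$. So $v$ coincides with $v_L$ on $T$. The same holds for $w$. Hence $X$ exists and is the first difference of $v$ and $w$.

Conversely, a uniquely solvable $\prec$-acyclic SEM clearly satisfies D3, D5, D9, and D10. By Theorem 4.2, it satisfies FD. So if the outcomes of $I$ and $I;Y\gets y$ differ, they first differ at $Y$. Thus $Y$ affects only later variables, and D6 holds. ∎

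### B.6 Proof of Theorem 5.1

(a) Order the variables by time, and then by coordinate. Consider the outcomes of two allowed interventions. By uniqueness for initial-value problems, if they coincide through time $s$, then they continue to coincide until the next time at which either intervention acts. At that time they can differ only at variables that are set. There are finitely many such times, so FD holds. Apply Theorem 4.2.

(b) Let $X_i^s\prec X_j^t$ iff $s<t$. We verify P1 and P2. For a piecewise continuous trajectory $x$, put
$$g_j(s)=x_j(s)-\int_0^s f_j(x(r))\,dr .$$
Every outcome of an allowed intervention is piecewise continuous and right-continuous. Moreover, if $X_j^s$ is free, then the function $g_j$ of that outcome is constant near $s$, because coordinate $j$ is held on a closed set. In particular, a predicted value is always a left limit, which gives P1.

Let $x$, $I$, and $T$ satisfy the premise of P2, and let $y$ be the outcome of $I$. Fix $X_i^t\in T\cap\mathrm{free}(I)$. Both $x_i(t)$ and $y_i(t)$ are left limits, so it suffices to show that $x=y$ on $[0,t)$.

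Since $x_i(t)$ is predicted, $x$ coincides with some outcome on $[0,t)$. So it is bounded, piecewise continuous, and right-continuous there. If $0<s<t$ and $X_j^s$ is free in $I$, then $x_j(s)$ is predicted, so the function $g_j$ of $x$ is constant on some interval $[s-\varepsilon,s]$.

For such an $s$, let $c$ be the last time before $s$ at which $I$ sets coordinate $j$, or $0$ if there is none. Let $c'$ be the infimum of the $r\in[c,s]$ such that $g_j$ is constant on $[r,s]$. By right-continuity, $g_j$ is constant on $[c',s]$. If $c'>c$, then $X_j^{c'}$ is free and the interval extends further left, which is impossible. So $c'=c$, and
$$x_j(s)=x_j(c)+\int_c^s f_j(x(r))\,dr .$$

The same identity holds for $y$, and $x_j(c)=y_j(c)$. The two trajectories also coincide at the variables that $I$ sets before $t$. With $\lambda$ a Lipschitz constant of $f$ in the maximum norm, we get
$$\|x(s)-y(s)\|\le\lambda\int_0^s\|x(r)-y(r)\|\,dr\qquad(s<t).$$
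Grönwall's inequality gives $x=y$ on $[0,t)$. So P2 holds, and Theorem 4.1 applies.

(c) Let $y$ be the outcome of the empty intervention, and choose $k\ne y_1(3/2)$. The outcome $x$ of $X_1(1,2)\gets k$ differs from $y$. For each $t\in(1,2)$, the trajectory $x$ is continuous at $t$, so it is also the outcome of
$$X_1(1,t)\gets k;\ X_1(t,2)\gets k,$$
which leaves $X_1^t$ free. Thus every variable is free in some allowed intervention that has $x$ as an outcome. In an equivalent SEM, $x$ would satisfy all the equations, and so would be an outcome of the empty intervention. This contradicts $x\ne y$. ∎
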